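# SPECTRAL GAPS OF A QUADRATIC POTENTIAL WITH A SPHERICAL CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract:** A quadratic function $q$ on a sphere may be highly nonconvex, yet Martínez showed that it has at most one local–nonglobal minimizer. We prove a quantum counterpart of this fact. Let $E_0<E_1\le E_2$ be the lowest eigenvalues of $-\Delta+q$ on a sphere, or on a ball with Dirichlet conditions, of radius $R$ in $\mathbb R^n$, $n\ge2$. Then $E_2-E_0\ge 1/(6R^2)$ for every quadratic $q$, in every dimension. If the linear term is orthogonal to a lowest eigenvector of the Hessian, the bound improves to $1/R^2$, which is sharp. Otherwise we give an explicit lower bound for $E_1-E_0$ that contains no tunnelling exponential. The main tool is a Brascamp–Lieb theorem for hidden convexity: on one half of the domain, the ground state is log-concave in the coordinates that make the trust-region subproblem convex. We deduce that adiabatic evolution, after a small random change of the linear term, minimizes a normalized quadratic on the unit sphere to accuracy $\varepsilon$, with probability at least $2/3$, in evolution time polynomial in $n$ and $1/\varepsilon$.

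## 1. Introduction

Let $n\ge2$, and let $M\subset\mathbb R^n$ be either the sphere $\|x\|=R$ or the ball $\|x\|\le R$. The trust-region subproblem is

$$\text{Minimize}\quad q(x)=\tfrac12x^TGx+g^Tx\qquad s.t.\quad x\in M,\tag{1.1}$$

where $G=G^T$. We denote by $\lambda_1\le\dots\le\lambda_n$ the eigenvalues of $G$, by $v_1,\dots,v_n$ corresponding orthonormal eigenvectors, and we put $c_1=v_1^Tg$.

Gay [8] and Moré–Sorensen [21] described the global solutions of (1.1). Martínez [20] proved that there is at most one local–nonglobal (LNG) solution, and that there is none if $c_1=0$ or $\lambda_1=\lambda_2$. So (1.1) has very few traps, however many negative eigenvalues $G$ has.

We ask whether this simplicity survives when a point of $M$ is replaced by a wave function. Consider

$$H=-\Delta+V\quad\text{on }M,\tag{1.2}$$

where $\Delta$ is the Laplace–Beltrami operator of the sphere or the Dirichlet Laplacian of the ball. Let $E_0<E_1\le E_2\le\cdots$ be its eigenvalues. Our main result is that, for $V=q$ and all $n\ge2$, $G$ and $g$,

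$$E_2-E_0\ge\frac1{6R^2},\tag{1.3}$$

$$E_1-E_0\ge\frac16\min\Big\{\frac1{R^2},\ \frac{|c_1|}{\sqrt{E_0-\min_Mq+R^{-2}}}\Big\}.\tag{1.4}$$

Since $q$ may be multiplied by any number, these bounds cover every value of Planck's constant. In the two cases in which Martínez excludes LNG solutions we find the best constants: $E_2-E_0\ge R^{-2}$ if $c_1=0$, and $E_1-E_0\ge R^{-2}$ if $\lambda_1=\lambda_2$. One cannot replace $E_2$ by $E_1$ in (1.3), because of the symmetric double well $q=-\beta x_1^2$, $\beta\to\infty$.

Inequality (1.3) holds for a larger class of potentials. We call $V$ *admissible*, with unit direction $v$, if

$$V(x)=U(x,\|x\|^2),\tag{1.5}$$

where $U:\mathbb R^{n+1}\to\mathbb R$ is convex and $\tau\mapsto U(x+\tau v,z)$ is nonincreasing for all $(x,z)$. The next observation is the known hidden convexity of (1.1) (see [7, 11]).

**Proposition 1.1.** *Every quadratic $q$ is admissible. One may take $v=\pm v_1$, with the sign chosen so that $g^Tv\le0$.*

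Indeed, put $U(x,z)=\frac12x^T(G-\lambda_1I)x+g^Tx+\frac12\lambda_1z$. The new fact behind (1.3) and (1.4) is that the heat flow preserves this kind of convexity, so that the ground state inherits it.

Three lines of work lead to these questions.

**(a) The fundamental gap.** For a convex potential on a convex domain of diameter $d$, Brascamp–Lieb [4] proved that the ground state is log-concave. From this, Singer–Wong–Yau–Yau [24] obtained $E_1-E_0\ge\pi^2/(4d^2)$. Andrews–Clutterbuck [2] reached the optimal $3\pi^2/d^2$. Geodesically convex domains of the sphere are treated in [23], and concavity with respect to a conformally related metric in [16]. For nonconvex potentials, the general estimates of [17, 25] deteriorate exponentially as the potential is scaled up. We know of no earlier bound for (1.2) that is uniform in the dimension and over all quadratics.

**(b) Quantum optimization.** The cost of adiabatic optimization [6] is controlled by $E_1-E_0$. Lower bounds are known for certain convex problems and their perturbations [3], and for nonconvex problems that separate into one-dimensional ones [19]. Quantum descent on spheres and other manifolds is studied in [1, 10]. For thermal annealing, a strict LNG minimizer makes the spectral gap exponentially small at low temperature [12]. We shall see that, when $c_1\neq0$, the LNG minimizer on the sphere has no such effect on the quantum gap.

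**(c) Subproblems with more constraints.** The motivation of [20] was the trust-region subproblem with bounds or with a second quadratic constraint. Penalty functions for such problems are admissible when the constraints are monotone along $v$.

The gap theorems are proved in Section 2. Section 3 analyzes the adiabatic algorithm for (1.1) on the sphere. Section 4 deals with additional constraints.

## 2. The Lowest Eigenvalues on a Sphere and on a Ball

Throughout this section $V$ is admissible with direction $v$. A dilation reduces every statement to $R=1$, and we take $R=1$ in the notation and proofs below.

Write $x=tv+y$ with $y\perp v$. Put $\bar x=-tv+y$ and $\bar f(x)=f(\bar x)$. Let $M_\pm$ be the part of $M$ where $\pm t>0$, without the boundary sphere if $M$ is the ball. By (1.5),

$$V(\bar x)\ge V(x)\qquad\text{for }x\in M_+.\tag{2.1}$$

We map $M_+$ diffeomorphically onto an open convex set $K$ by

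$$\begin{aligned}\Theta(x)&=y,& K&=\{y:\|y\|<1\}&&\text{(sphere)},\\ \Theta(x)&=(y,\|x\|^2),& K&=\{(y,z):\|y\|^2<z<1\}&&\text{(ball)}.\end{aligned}\tag{2.2}$$

In both cases the volume of $M_+$ becomes a constant times $t^{-1}$ times Lebesgue measure on $K$.

Let $\psi$ be the positive normalized ground state of $H$. The form domain of $H$ is $H^1(M)$ for the sphere and $H^1_0(M)$ for the ball. On it we have the usual identity

$$Q(f):=\int_M|\nabla f|^2+(V-E_0)|f|^2=\int_M|\nabla(f/\psi)|^2\psi^2.\tag{2.3}$$

Since $V$ is locally Lipschitz, eigenfunctions are $C^2$ on $M$, up to the boundary. If $f$ is a finite combination of eigenfunctions, then $f/\psi\in C^1(M)$; for the ball this follows from Hopf's lemma.

We write $\|f\|$ for the $L^2$ norm. If $Q(f)\ge\kappa\|f\|^2$ for all such combinations satisfying $k$ given linear equations, then $E_k-E_0\ge\kappa$.

Let $B$ be the closed unit ball. Let $\mathcal C$ be the set of positive, continuous, log-concave functions on $B$ that are nondecreasing in the direction $v$.

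**Lemma 2.1.** *If a function $f$ on the unit sphere is the restriction of a member of $\mathcal C$, then so is $e^{\tau\Delta}f$, for all $\tau\ge0$.*

**Proof.** We extend the heat flow from the sphere to $B$. Define

$$D=x\cdot\nabla,\qquad L=\sum_i\partial_i^2-D(D+n-2)=\sum_{i,j}(\delta_{ij}-x_ix_j)\partial_i\partial_j-(n-1)D,$$

$$\Gamma(\varphi,\chi)=\nabla\varphi\cdot\nabla\chi-(D\varphi)(D\chi).$$

In polar coordinates one sees that, on the sphere, $L\varphi$ is the Laplace–Beltrami operator applied to the restriction of $\varphi$. Hence, at any point where a smooth function $\varphi$ attains its minimum over $B$,

$$L\varphi\ge0,\qquad D\varphi\le0,\qquad\Gamma(\varphi,\chi)=0\ \text{ for all }\chi.\tag{2.4}$$

At an interior point this uses $I-xx^T\ge0$. At a boundary point it uses $\nabla\varphi=(D\varphi)x$.

For a constant vector $\xi$ we have $\partial_\xi D=(D+1)\partial_\xi$. Therefore

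$$\partial_\xi L=(L-2D-n+1)\partial_\xi,\qquad\partial_\xi^2L=(L-4D-2n)\partial_\xi^2.\tag{2.5}$$

The operator $L$ does not raise the degree of a polynomial. So, for a polynomial $p$, the solution $p_\tau=e^{\tau L}p$ is a polynomial that depends smoothly on $\tau$. Its restriction to the sphere solves the heat equation.

We shall use the following fact three times. The minimum $m(\tau)$ of a smooth family of functions over a fixed compact set is locally Lipschitz, and $m'(\tau)$, where it exists, equals the $\tau$-derivative of the family at any minimizer.

First, (2.4) shows that $\min_Bp_\tau$ is nondecreasing. Applying this to $\pm p$, we see that $e^{\tau L}$ is a contraction for the uniform norm on $B$.

Second, by (2.4) and (2.5), $m=\min_B\partial_vp_\tau$ satisfies $m'\ge-(n-1)m$. Thus the condition $\partial_vp_\tau>0$ on $B$ is preserved.

Third, let $p>0$ on $B$ and put $u=-\log p_\tau$, so that $\partial_\tau u=Lu-\Gamma(u,u)$. Write $u_\xi=\partial_\xi u$ and $\varphi=\partial_\xi^2u$. Then

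$$\partial_\xi^2\Gamma(u,u)=2\Gamma(u,\varphi)+2|\nabla u_\xi|^2-2(Du_\xi+u_\xi)^2-4\varphi\,Du.$$

Together with (2.5), this gives

$$\partial_\tau\varphi=(L-4D)\varphi-2\Gamma(u,\varphi)+(4Du-2n)\varphi-2|\nabla u_\xi|^2+2(Du_\xi+u_\xi)^2.\tag{2.6}$$

Let $m(\tau)$ be the minimum of $\varphi$ over $x\in B$ and $\|\xi\|=1$. At a minimizer, $\xi$ is an eigenvector of the Hessian of $u$, so $\nabla u_\xi=m\xi$. By (2.4) and (2.6),

$$m'\ge(4Du-2n)m-2m^2\ge-C|m|$$

almost everywhere on each bounded time interval, for some finite $C$. Hence $m(0)>0$ implies $m(\tau)>0$ for all $\tau$.

Finally, let $e^{-W}\in\mathcal C$. Replace $W(x)$ by $W((1-\epsilon)x)$, mollify it, and add $\epsilon(\|x\|^2-3v^Tx)$. The new $W$ has positive definite Hessian and $\partial_vW<0$ on $B$. Now approximate $e^{-W}$ by polynomials in $C^2(B)$. This shows that each member of $\mathcal C$ is a uniform limit of polynomials to which the three steps apply. Their evolutions lie in $\mathcal C$ and converge uniformly to a positive function. That function belongs to $\mathcal C$ and extends $e^{\tau\Delta}f$. □

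The third step is an instance of Hamilton's tensor maximum principle [9]. Preservation of convexity is exceptional among diffusions with variable coefficients (see Janson–Tysk [14]). It holds here because the derivative of $I-xx^T$ in the direction $\xi$ has the special form $-(\xi x^T+x\xi^T)$.

**Theorem 2.1.** *Let $V$ be admissible and let $M$ be the sphere or the ball. Then $\psi\circ\Theta^{-1}$ is log-concave on $K$, and $\psi(\bar x)\le\psi(x)$ for $x\in M_+$.*

**Proof.** Both properties can be stated almost everywhere, the first as a midpoint inequality for almost all pairs of points of $K$. In that form they pass to local $L^2$ limits, since a subsequence converges almost everywhere. For a continuous function they then hold everywhere.

Let $M$ be the sphere. If $\Psi\in\mathcal C$, then $\Psi(\bar x)\le\Psi(x)$ on $M_+$. Moreover $y\mapsto\Psi(\sqrt{1-\|y\|^2}\,v+y)$ is log-concave, because the square root is concave and $\Psi$ is nondecreasing along $v$. The class $\mathcal C$ is stable under multiplication by $e^{-\tau U(x,1)}$, $\tau\ge0$. So, by Lemma 2.1, the functions

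$$\big(e^{\tau\Delta/k}e^{-\tau V/k}\big)^k1$$

have both properties. By Trotter's formula, so does $e^{-\tau H}1$. As $\tau\to\infty$, $e^{\tau E_0}e^{-\tau H}1$ converges to a positive multiple of $\psi$.

Now let $M$ be the ball. We obtain it as a limit of caps of large spheres in $\mathbb R^{n+1}$. Put

$$\Sigma_k=\{(x,w):\|x\|^2+w^2=2kw\},\qquad z=2kw,\qquad V_k=U(x,z)+k(z-1)_+.$$

The function $V_k$ is convex in $(x,w)$ and nonincreasing along $v$. The centre of $\Sigma_k$ lies on the hyperplane $t=0$. By the case just proved, the normalized ground state $\psi_k$ of $-\Delta+V_k$ on $\Sigma_k$ is log-concave in $(y,z)$ for $t>0$, and satisfies the reflection inequality.

Near the origin, use $x$ with $\|x\|<2$ as a chart of $\Sigma_k$. As $k\to\infty$, the metric converges smoothly to the Euclidean one, and $z$ converges smoothly to $\|x\|^2$. Test functions with compact support in the open unit ball show that the ground energies have upper limit at most $E_0$.

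Since $U$ has an affine minorant and $\|x\|^2\le z$ on $\Sigma_k$, for large $k$ we have

$$V_k\ge-C+\tfrac k2(z-1)_+,$$

with $C$ independent of $k$. Hence the $\psi_k$ are bounded in $H^1$, and their mass in $\{z\ge1+\epsilon\}$ tends to zero for each $\epsilon>0$.

In the chart, a subsequence therefore converges weakly in $H^1$ and strongly in $L^2$. The limit is nonnegative, has norm one and vanishes outside $M$, so it lies in $H^1_0(M)$. By lower semicontinuity its energy is at most $E_0$, so it equals $\psi$. The coordinates $(y,z)$ converge smoothly to $\Theta$ on compact subsets of $M_+$, and thus both properties pass to $\psi$. □

Straight segments of $K$ correspond, in general, to circular arcs of $M_+$. We need a Poincaré inequality on such arcs.

**Lemma 2.2.** *Let $\omega\ge0$ be continuous on a compact interval $I$, and positive in its interior. Assume one of the following:*

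*(a) $I\subset(0,\pi)$ and $\omega$ is a log-concave function of $\cos\theta$;*

*(b) $I$ has length at most $\pi/2$ and $\omega$ is unimodal.*

*Then $\inf_c\int_I(h-c)^2\omega\le\int_I(h')^2\omega$ for all $h\in C^1(I)$.*

**Proof.** In case (b), let $\theta_0$ be a maximizer of $\omega$. Each nonempty set $\{\omega>a\}$ is an interval containing $\theta_0$. On either side of $\theta_0$ it has length at most $\pi/2$, so Wirtinger's inequality gives $\int(h-h(\theta_0))^2\le\int(h')^2$ over this set. Now integrate in $a$.

In case (a) we compare with a model weight, in the spirit of Kröger [18]. Shrinking $I$ and smoothing, we may assume that $\omega=e^{-W(\cos\theta)}$ with $W$ smooth and convex. Let $\nu$ be the first nonzero Neumann eigenvalue of $-(\omega h')'=\nu\omega h$. We must prove $\nu\ge1$.

The eigenfunction $h$ has a single zero $\theta_0$, and we take it negative to the left of $\theta_0$. Then $J=\omega h'$ vanishes at the ends of $I$, increases up to $\theta_0$ and decreases afterwards. It satisfies

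$$-J''+W'(\cos\theta)\sin\theta\,J'=\nu J.$$

Put $\kappa=W'(\cos\theta_0)$. By convexity, $(W'(\cos\theta)-\kappa)J'\ge0$ on $I$. Hence

$$-J''+\kappa\sin\theta\,J'\le\nu J.$$

Multiply by $Je^{\kappa\cos\theta}$ and integrate. Extending $J$ by zero, we get $\nu\ge\nu_*$, where $\nu_*$ is the first Dirichlet eigenvalue of

$$-F''+\kappa\sin\theta\,F'=\nu_*F\quad\text{on }(0,\pi).\tag{2.7}$$

The eigenfunction $F$ extends to a smooth odd periodic function $\sum_{j\ge1}b_j\sin j\theta$. Integrate (2.7) against $\sum_jjb_j\sin j\theta$. The first-order term gives a multiple of

$$\sum_{j\ge1}jb_j\big[(j+1)b_{j+1}-(j-1)b_{j-1}\big]=0.$$

Therefore $\sum j^3b_j^2=\nu_*\sum jb_j^2$, and so $\nu_*\ge1$. □

We pass from arcs to $M_+$ by the localization method of Payne–Weinberger [22], in the following form [15, Corollary 2.4]. Let $T$ be a bounded open convex set. Let $F_1,F_2$ be continuous on its closure, with $\int_TF_1=0$ and $\int_TF_2>0$. Then there are a segment in the closure of $T$, possibly reduced to a point, and a weight $\ell$ on it, such that $\int F_1\ell=0$ and $\int F_2\ell>0$. The weight is a power of a nonnegative affine function, so it is log-concave.

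**Theorem 2.2.** *Let $V$ be admissible. If $h$ is bounded and $C^1$ on $M_+$, and $\int_{M_+}h\psi^2=0$, then*

$$\int_{M_+}h^2\psi^2\le R^2\int_{M_+}|\nabla h|^2\psi^2.\tag{2.8}$$

**Proof.** We regard all functions as functions on $K$, while $|\nabla h|$ still denotes the length of the gradient on $M$. By exhaustion, it suffices to prove the inequality on each open convex $T$ with compact closure in $K$, for $h$ of weighted mean zero on $T$.

Suppose it fails. Apply localization to $F_1=h\psi^2/t$ and $F_2=(h^2-|\nabla h|^2)\psi^2/t$. We get a segment on which

$$\int h\,\frac{\omega}{t}=0,\qquad\int h^2\frac\omega t>\int|\nabla h|^2\frac\omega t,\qquad\omega=\ell\psi^2.\tag{2.9}$$

These relations cannot hold at a single point. By Theorem 2.1, $\omega$ is log-concave along the segment.

Assume first that $y$ is constant on the segment. Then $M$ is the ball, the corresponding curve in $M_+$ is a straight segment of length less than $1$, and $dz/t=2\,dt$. So (2.9) contradicts Lemma 2.2(b).

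Otherwise write $y=y_0+w\xi$, with $\|\xi\|=1$ and $y_0\perp\xi$. Since $\|x\|^2$ is affine in $w$, we have $t^2=r^2-(w-w_0)^2$ for some $r$ and $w_0$. Thus the curve in $M_+$ is an arc

$$w=w_0+r\cos\theta,\qquad t=r\sin\theta,\qquad\theta\in I\subset(0,\pi),$$

and $|dw|/t=d\theta$.

If $r\le1$, which is always the case on the sphere, then $|dh/d\theta|\le|\nabla h|$. So (2.9) contradicts Lemma 2.2(a).

If $r>1$, the full circle meets the unit ball in an arc symmetric about $t=0$. This arc is smaller than a semicircle, since it contains no two points at distance $2r$. Its chord is at most $2$, so its length is at most $\pi$. The half with $t>0$ therefore has length at most $\pi/2$. Using arc length as the variable, (2.9) contradicts Lemma 2.2(b). □

On $M_-$ there is no convexity, and this is where a LNG minimizer lies. We control this half by reflection. Let $E_-$ be the lowest Dirichlet eigenvalue of $-\Delta+V$ on $M_-$.

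**Theorem 2.3.** *Let $V$ be admissible and let $M$ be the sphere or the ball. Then:*

*(i) $E_2-E_0\ge1/(6R^2)$.*

*(ii) $\frac16\min\{R^{-2},E_--E_0\}\le E_1-E_0\le E_--E_0$.*

*(iii) If $V(\bar x)=V(x)$ on $M$, then $E_2-E_0\ge R^{-2}$.*

**Proof.** For $\varphi\in H_0^1(M_-)$, extended by zero, (2.1) gives

$$Q(\varphi)=Q(\bar\varphi)+\int_{M_+}(\bar V-V)\bar\varphi^2\ge Q(\bar\varphi).\tag{2.10}$$

Let $f$ be a finite combination of eigenfunctions with $\int_{M_+}f\psi=0$. Put $h=f/\psi$ and

$$a^2=\int_{M_+}|\nabla h|^2\psi^2,\qquad b^2=\int_{M_-}|\nabla h|^2\psi^2,$$

with $a,b\ge0$. Thus $Q(f)=a^2+b^2$. By Theorem 2.2, $\int_{M_+}f^2\le a^2$.

On $M_-$ write

$$f=\psi\bar h+\varphi,\qquad\varphi=\psi(h-\bar h).$$

The function $\varphi$ is Lipschitz and vanishes on the boundary of $M_-$, so it lies in $H^1_0(M_-)$. By Theorem 2.1, $\psi\le\bar\psi$ on $M_-$. Hence

$$\int_{M_-}\bar h^2\psi^2\le a^2,\qquad\int_{M_-}|\nabla\bar h|^2\psi^2\le a^2.$$

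Using (2.3) and the triangle inequality, we obtain

$$\|f\|^2\le a^2+(a+\|\varphi\|)^2,\qquad Q(\varphi)\le(a+b)^2.\tag{2.11}$$

To prove (i), impose the second linear equation $\int_{M_+}\bar\varphi\psi=0$. The function $\bar\varphi/\psi$ is bounded and $C^1$ on $M_+$. So Theorem 2.2 and (2.10) give $\|\varphi\|^2\le Q(\bar\varphi)\le Q(\varphi)$. By (2.11),

$$\|f\|^2\le a^2+(2a+b)^2\le6(a^2+b^2)=6Q(f).$$

To prove (ii), put $\delta=\min\{1,E_--E_0\}$, which we may assume positive. Without the second equation we still have $\delta\|\varphi\|^2\le Q(\varphi)$. Then (2.11) gives $\delta\|f\|^2\le6Q(f)$, which is the lower bound.

For the upper bound, let $\varphi$ be the Dirichlet ground state of $M_-$. The functions $\varphi$ and $\bar\varphi$ live on disjoint sets. By (2.10), $Q\le(E_--E_0)\|\cdot\|^2$ on their span.

In case (iii), $\psi=\bar\psi$, so (2.8) holds on both halves. The two equations $\int_{M_\pm}f\psi=0$ then imply $\|f\|^2\le Q(f)$. □

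We now return to quadratic functions.

**Theorem 2.4.** *Let $V=q$ be any quadratic and let $M$ be the sphere or the ball. Then:*

*(i) Inequalities (1.3) and (1.4) hold.*

*(ii) If $c_1=0$, or if $M$ is a circle, then $E_2-E_0\ge R^{-2}$.*

*(iii) If $\lambda_1=\lambda_2$, then $E_1-E_0\ge R^{-2}$.*

*(iv) The constant in (ii) and (iii) is optimal for every $n\ge2$, on the sphere and on the ball.*

**Proof.** Inequality (1.3) and the case $c_1=0$ follow from Proposition 1.1 and Theorem 2.3.

For (1.4), Theorem 2.3(ii) allows us to assume $E_--E_0\le1$. Let $\varphi$ be the normalized Dirichlet ground state of $M_-$. On $M_+$ we have $\bar q-q=2|c_1|t$. So, by (2.10),

$$E_--E_0\ge2|c_1|\int_{M_+}t\,\bar\varphi^2.$$

Direct computation gives $-\Delta\sqrt t\ge\sqrt t/(4t^2)$ on $M_+$, for both choices of $M$. This yields Hardy's inequality $\int t^{-2}\bar\varphi^2\le4\|\nabla\varphi\|^2$. By Jensen's inequality,

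$$\int t\,\bar\varphi^2\ge\Big(\int t^{-2}\bar\varphi^2\Big)^{-1/2}\ge\frac1{2\|\nabla\varphi\|}.$$

Finally, $\|\nabla\varphi\|^2\le E_--\min q\le E_0-\min q+1$. Now (1.4) follows from Theorem 2.3(ii).

For the circle and for (iii), let $(r,\theta)$ be polar coordinates in the plane of $v_1,v_2$, so that $r\le1$. Let $f$ be a real function in the form domain with mean zero on every $\theta$-circle. Then

$$f=\operatorname{Re}Z,\qquad Z=\sum_{j\ge1}z_je^{ij\theta},$$

where the $z_j$ depend on the remaining variables. Since $Z$ has only positive frequencies,

$$\|f\|^2=\tfrac12\|Z\|^2,\qquad Q(f)=\tfrac12Q(Z)+\tfrac12\operatorname{Re}\int qZ^2.$$

Multiplication by $e^{-i\theta}$ lowers each frequency by one and changes nothing else in $Q$. The product stays in the form domain, since the set $r=0$ has zero capacity. Hence

$$Q(Z)=Q(e^{-i\theta}Z)+\sum_{j\ge1}(2j-1)\int_M\frac{|z_j|^2}{r^2}\ge\|Z\|^2.$$

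We conclude that

$$Q(f)\ge\|f\|^2\qquad\text{whenever }\operatorname{Re}\int qZ^2=0.\tag{2.12}$$

If $M$ is a circle, $q$ is a trigonometric polynomial of degree at most two. So $\int qZ^2=\kappa z_1^2$ for a complex constant $\kappa$, and its real part vanishes when $z_1$ lies on a suitable real line through the origin. Together with $\int f=0$, this makes two real linear equations. Thus (2.12) completes the proof of (ii).

If $\lambda_1=\lambda_2$, rotate $v_1,v_2$ so that $c_1=0$. Then $H$ commutes with the reflection. Even eigenfunctions orthogonal to $\psi$ have eigenvalue at least $E_0+1$, by Theorem 2.2. Odd eigenfunctions have mean zero on every $\theta$-circle. For them $\int qZ^2=0$, because $q$ now has degree at most one in $\theta$. So (2.12) proves (iii).

For (iv), take $q=-\beta r^2$, which has $c_1=0$ and $\lambda_1=\lambda_2$. As $\beta\to\infty$ we have $E_0=-\beta+o(\beta)$. So the measure $\psi^2$, which does not depend on $\theta$, concentrates at $r=1$.

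Let $\chi(r)$ be smooth, zero near $0$ and one near $1$. The functions $\psi$, $\psi\chi\cos\theta$ and $\psi\chi\sin\theta$ are orthogonal both in $L^2$ and for $Q$. By (2.3),

$$E_2-E_0\le\frac{\int(|\nabla\chi|^2+\chi^2r^{-2})\psi^2}{\int\chi^2\psi^2}\longrightarrow1.\qquad\square$$

**Remark.** The best constant in (1.3) therefore lies between $1/6$ and $1$. We do not know whether it equals $1$ in all cases.

## 3. An Adiabatic Algorithm for the Problem on the Sphere

In this section $M$ is the unit sphere. We first bound the gap along the whole path from the free Laplacian to the classical limit.

**Theorem 3.1.** *Assume $\|G\|+\|g\|\le1$. For every $\beta\ge0$, the operator $-\Delta+\beta q$ satisfies*

$$E_1-E_0\ge\tfrac1{42}\min\{1,\sqrt n\,|c_1|\}.$$

**Proof.** We have $|q|\le1$ on $M$, and the gap of $-\Delta$ is $n-1$. So, if $\beta\le(n-1)/4$, the gap is at least $n-1-2\beta\ge1/2$.

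Otherwise $\beta\ge n/8\ge1/4$. The constant test function gives $E_0-\beta\min q\le2\beta$. Moreover

$$\frac{\beta}{\sqrt{2\beta+1}}\ge\sqrt{\frac\beta6}\ge\frac{\sqrt n}7.$$

The claim follows from (1.4), applied to $\beta q$. □

To avoid $c_1=0$ we perturb $g$ at random, as is done for first-order methods in [5].

**Algorithm 3.1.** Let $\|G\|+\|g\|\le1/2$, $\varepsilon\in(0,1)$ and $T>0$. Put $\beta=800\,n^2/\varepsilon^2$.

*Step 1.* Draw $\zeta$ uniformly from $M$ and set $\tilde q(x)=q(x)+\frac\varepsilon4\zeta^Tx$.

*Step 2.* Starting from the normalized constant function, evolve

$$i\,\partial_\tau\Phi=\Big(-\Delta+\frac\tau T\beta\tilde q\Big)\Phi,\qquad0\le\tau\le T.$$

*Step 3.* Return a point $x$ drawn from the density $|\Phi(T)|^2$.

**Theorem 3.2.** *There is an absolute constant $C$ such that, if $T\ge Cn^4\varepsilon^{-7}$, then Algorithm 3.1 returns a point with $q(x)\le\min_Mq+\varepsilon$ with probability at least $2/3$.*

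**Proof.** The variable $v_1^T\zeta$ has density $O(\sqrt n)$ if $n\ge3$, and has the arcsine law if $n=2$. So there is an absolute $c\in(0,1)$ such that $\sqrt n\,|v_1^T(g+\varepsilon\zeta/4)|\ge c\varepsilon$ with probability at least $9/10$. Fix such a $\zeta$. By Theorem 3.1, the operators $H_s=-\Delta+s\beta\tilde q$, $0\le s\le1$, have gap at least $\gamma=c\varepsilon/42$.

We recall the standard adiabatic estimate (see [13]). Let $\psi_s$ be the ground state of $H_s$. Let $S_s$ be the inverse of $H_s-E_0(s)$ on $\psi_s^\perp$, extended by zero. Perturbation theory gives

$$\psi_s'=-\beta S_s\tilde q\,\psi_s,\qquad\|S_s\|\le\gamma^{-1},\qquad\|S_s'\|\le4\beta\gamma^{-2}.$$

Let $Y_s$ be the unitary propagator of $iY'=T(H_s-E_0(s))Y$. Then $(Y^*\psi)'=(iT)^{-1}(Y^*)'S\psi'$. Integrating by parts,

$$\|Y_1\psi_0-\psi_1\|\le\frac1T\Big(\frac{2\beta}{\gamma^2}+\frac{9\beta^2}{\gamma^3}\Big)\le\frac1{10},$$

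if $C$ is large enough. Since $\Phi(T)$ equals $Y_1\psi_0$ up to a phase, the probabilities given by $|\Phi(T)|^2$ and $\psi_1^2$ differ by at most $1/10$.

It remains to show that $\psi_1^2$ is concentrated where $\tilde q$ is small. Let $x^*$ minimize $\tilde q$ on $M$, with Lagrange multiplier $\mu$. Then $|\mu|\le1$, and for $x\in M$

$$\tilde q(x)-\tilde q(x^*)=\tfrac12(x-x^*)^T(G+\mu I)(x-x^*)\le\|x-x^*\|^2.$$

Put $w=(1+x^Tx^*)/2$ and $k=\sqrt{8\beta}$, and use the test function $f=w^{k/2}$. Under the probability proportional to $f^2$, the variable $w$ has the Beta law with parameters $k+\frac{n-1}2$ and $\frac{n-1}2$. Hence $\|x-x^*\|^2=4(1-w)$ has mean at most $2n/k$, and $|\nabla f|^2/f^2=k^2(1-w)/(4w)$ has mean at most $kn/4$. Therefore

$$\int\big(\tilde q-\tilde q(x^*)\big)\psi_1^2\le\frac{E_0(1)}\beta-\tilde q(x^*)\le\frac{kn}{4\beta}+\frac{2n}k=\frac\varepsilon{20}.$$

By Markov's inequality, $\tilde q\le\min\tilde q+\varepsilon/2$ with $\psi_1^2$-probability at least $9/10$. At such points $q\le\min q+\varepsilon$. The three failure probabilities add up to at most $3/10$. □

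**Remark.** Here $T$ is the duration of the continuous evolution. We do not count gates, and we claim no advantage over the classical methods [8, 21]. The point of Theorem 3.2 is that plain adiabatic evolution, which uses neither an eigenvector nor a multiplier, is not held back by the LNG minimizer.

## 4. Application to Subproblems With Additional Constraints

Consider now

$$\begin{aligned}&\text{Minimize}\quad q(x)+\sigma\|x\|^p\\&s.t.\quad x\in M,\qquad h_i(x):=C_i(x)+\alpha_i\|x\|^2\le0,\quad i=1,\dots,m,\end{aligned}\tag{4.1}$$

where $\sigma\ge0$, $p\ge2$, the $C_i:\mathbb R^n\to\mathbb R$ are convex, and the $\alpha_i$ have any sign. The feasible set $F$ need not be convex. We assume that it has nonempty interior in $M$.

Let $E_k(F)$ be the eigenvalues of the quadratic form of $-\Delta+q+\sigma\|x\|^p$, restricted to the functions of the form domain that vanish almost everywhere outside $F$. If $F$ is the closure of a Lipschitz domain, these are its Dirichlet eigenvalues.

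**Theorem 4.1.** *Assume that there is a unit vector $v$ with $Gv=\lambda_1v$ and $g^Tv\le0$, along which every $C_i$ is nonincreasing. Then*

$$E_2(F)-E_0(F)\ge\frac1{6R^2}.$$

*If moreover $v^Tx\ge0$ on $F$, the same bound holds for $E_1(F)-E_0(F)$.*

**Proof.** For $\rho\ge0$, define the penalized potential

$$V_\rho=q+\sigma\|x\|^p+\rho\sum_i(h_i)_+^2.$$

It is admissible. To see this, add

$$\sigma z_+^{p/2}+\rho\sum_i\big(C_i(x)+\alpha_iz\big)_+^2$$

to the function $U$ of Proposition 1.1. So Theorem 2.3 applies to the eigenvalues $E_k(\rho)$ of $-\Delta+V_\rho$.

The numbers $E_k(\rho)$ are nondecreasing in $\rho$ and are at most $E_k(F)$. Hence the first $k+1$ normalized eigenfunctions are bounded in $H^1$. Along a sequence $\rho\to\infty$ they converge, weakly in $H^1$ and strongly in $L^2$, to orthonormal functions vanishing outside $F$. On the span of the limits, the Rayleigh quotient is at most $\lim E_k(\rho)$. Thus $E_k(\rho)\to E_k(F)$, and the first claim follows.

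If $v^Tx\ge0$ on $F$, then $E_-(\rho)\to\infty$. Otherwise the same compactness argument would give a function of norm one vanishing outside the empty set $F\cap M_-$. The second claim now follows from Theorem 2.3(ii). □

For cubic regularization on $M$, and for spherical shells, the required vector $v$ always exists. For the three subproblems that motivated [20], with $v$ as in Proposition 1.1, the hypothesis reads as follows.

(a) For bounds $x\ge l$: the components of $v$ are nonnegative.

(b) For a cap $\|x-x^k\|\le\delta$ of the sphere: $v^Tx^k\ge0$.

(c) For the Celis–Dennis–Tapia constraint $\|Ax-b\|\le\theta$: $Av=0$. The penalty function $q+\rho\|Ax-b\|^2$ used in [20] is itself quadratic, so Theorem 2.4 applies to it without any hypothesis on $A$.

Conditions of this type are also the ones under which convex relaxations of such subproblems are known to be exact [11]. They cannot simply be dropped. If $F$ is a cube centred at the origin inside the ball, $\sigma=0$ and $q=-\beta\|x\|^2$, the operator separates into $n$ symmetric double wells. Then $E_{2^n-1}(F)-E_0(F)\to0$ as $\beta\to\infty$. So an $\infty$-norm trust region can have $2^n$ nearly degenerate lowest levels, while by (1.3) a Euclidean one has at most two.
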